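\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.3cm]{geometry}
\allowdisplaybreaks
\newcommand{\vt}{\vartheta}
\newcommand{\vp}{\varphi}
\newcommand{\ve}{\varepsilon}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[Sample complexity of staffing under overdispersion]{The sample complexity of rare-event staffing\\ in an infinite-server system with overdispersed input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much data is needed to choose a capacity that an infinite-server system exceeds with a prescribed small probability $\ve$, up to a vanishing relative error. The input is a Cox process driven by an unknown subordinator from a nonparametric, light-tailed class. The service-time distribution and the timescales are known, and the exponential twist is bounded and stays away from the boundary of its domain. The data are independent aggregated records, such as interval counts or occupancy snapshots.

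Let $L=\log(1/\ve)$. If $m$ cumulants of the input affect the tail, then $T$ daily records suffice if and only if $T/L^m\to\infty$. In the fast regime of Heemskerk and Mandjes, with power-law scaling, $m$ is the number of terms in their exponent. In their balanced and slow regimes the threshold is quasi-polynomial, $\log T\sim(\log L)^2/\log(1/\rho)$ with an explicit $\rho$, and with polynomially many records every safe rule overstaffs the Gamma model by a fixed fraction. We also quantify the gain from shorter counting intervals.

\vspace{2mm}
\noindent{\sc AMS Subject Classification.} Primary: 60K25; 62C20. Secondary: 60F10; 62M05.

\vspace{2mm}
\noindent{\sc Keywords.} Overdispersion $\circ$ Staffing $\circ$ Exact asymptotics $\circ$ Sample complexity $\circ$ Analytic continuation.
\end{abstract}

\maketitle

\section{Introduction}
Arrival counts in service systems tend to vary more than a Poisson model predicts, and this extra variability raises the capacity needed for a given service level. A tractable description lets the arrival rate fluctuate on a timescale of its own \cite{HLM}. Capacity is then set at a high quantile of the occupancy of the corresponding infinite-server system \cite{HKM,HMM}.

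Heemskerk and Mandjes \cite{HM} found the exact tail asymptotics of this occupancy. In their model the system has size $n$, and the rate is generated by a subordinator $B$ running at speed $\vp_n$. When $\vp_n$ is superlinear (the \emph{fast} regime), the exponent of the tail has a finite number $m_+$ of terms. When $\vp_n$ is linear or sublinear (the \emph{balanced} and \emph{slow} regimes), even the leading term involves the cumulant generating function of $B$ on an entire interval.

To staff with these formulas one has to learn $B$. The data are often aggregated: counts per interval, or the occupancy at fixed hours. Such counts are nearly Gaussian, and the overflow to be guarded against has typically never been seen. Can the right capacity still be found, and after how many days? Counting overflows takes at least of the order $1/\ve$ days, where $\ve$ is the target probability. A parametric fit takes far fewer, but then the parametric form determines the tail.

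Estimating large-deviation quantities through the empirical moment generating function goes back to at least \cite{DLO}. For Gaussian data that estimator is reliable only for twists of order $\sqrt{\log T}$, with $T$ the sample size \cite{RAT}, which suggests that a power of $1/\ve$ days is needed. The work closest to ours is that of Duval and Hoffmann \cite{DH} and Duval \cite{D}, who showed that information on a compound Poisson process is lost when every observation contains many jumps. These papers do not concern tail probabilities. We know of no earlier matching upper and lower bounds for the problem above.

Our contribution is to provide such bounds. We let $B$ range over a nonparametric class with an exponential tail bound and a bound on the twist (Section \ref{NPS}). The class, the timescales and the service-time distribution are known. A record counts the jobs of a window of $h$ days in a fixed number of categories. With $L=\log(1/\ve)$ and $1/L\leqslant h\leqslant1$, the required number of days is governed by
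\[L\,(Lh)^{m-1},\]
where $m$ is the number of cumulants of $B$ that affect the tail. For fixed $m$, the target can be met with vanishing relative error if and only if $T$ is of larger order than this (Thm.\ \ref{T1}). If $m\to\infty$ and $Lh$ is at least a power of $\vp_n$, the expression gives the sharp threshold for $\log T$ (Thm.\ \ref{T2}). In the balanced and slow large-deviation regimes we also find the excess capacity forced by a shortage of data (Thm.\ \ref{T3}).

For daily records in the setting of \cite{HM}, with $\vp_n=n^f$, this gives the following picture. If $f>1$, one needs $T\gg n^{m_+}$, so each term of the exponent costs a factor $n$ in data. If $f\leqslant1$, the threshold is $\log T\sim(\log\vp_n)^2/\log(1/\rho)$ for an explicit $\rho\in(0,1)$. This is far below any power of $1/\ve$. On the other hand, no polynomial amount of data determines the capacity to within $o(n)$. The lower bounds already hold for deciding between the Gamma process used in \cite{HM} and one process whose L\'evy density differs from it by at most an arbitrarily small percentage.

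The proofs build on several known ideas. The upper bound combines minimum-distance estimation with extrapolation of an analytic function \cite{DT}, by means of the Euler transformation that Efron and Thisted \cite{ET} used for unseen species. The lower bound is a two-point argument \cite{DL} with matching moments \cite{CL}. Complex analysis and Laguerre polynomials play similar roles in \cite{PSW,PW}. The main new step is a bound on the Fisher information of an aggregated record about the $k$-th cumulant. It holds uniformly over the timescales and allows $k$ to grow with $n$.

Section \ref{NPS} sets up the problem, and Section \ref{BND} derives the two bounds. Sections \ref{PR} and \ref{QR} treat finitely many and unboundedly many cumulants. Section \ref{EX} contains examples.

\section{Notation, preliminaries, and scaling}\label{NPS}

\subsection{Model}
Let $A$ be a unit-rate Poisson process. Let $B$ be an independent subordinator, possibly with drift, with L\'evy measure $\nu$ and exponent $\beta(\tau):=\log\E\e^{\tau B(1)}$. In the $n$-th system $A(\psi B(\vp t))$ jobs arrive during $[0,t]$, where $\vp=\vp_n$ and $\psi=\psi_n$ satisfy $\vp\psi=n$. Service times are i.i.d., independent of the arrivals, with a fixed distribution function $F=1-\bar F$ such that $F(0)=0$. We call the time unit a day.

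The system starts empty, and $N$ is its occupancy at time $1$. As in \cite{HM},
\[\gamma_B(\vt):=\log\E\e^{\vt N}=\vp\int_0^1\beta\big(\psi(\e^\vt-1)\bar F(a)\big)\dd a.\]
Put $\xi_B(s):=\PP(N\geqslant s)$ for integers $s\geqslant0$, and interpolate $\log\xi_B$ linearly in between. The target is $\ve=\e^{-L}$, with $L=L_n$. The \emph{ideal capacity} $s_B$ solves $\xi_B(s)=\ve$, so that $\lceil s_B\rceil$ is the smallest integer meeting the target. The \emph{twist} $\vt_B$ is the positive solution of
\[\vt\gamma_B'(\vt)-\gamma_B(\vt)=L.\]

Our reference model $B^0$ is the Gamma process with L\'evy density $\nu_0(x)=r\,x^{-1}\e^{-\mu x}$. We write $\vt_n$ for its twist, and define
\[\tau_n:=\psi(\e^{\vt_n}-1),\qquad \rho=\rho_n:=\frac{\tau_n}{2\mu-\tau_n},\qquad m_n:=\frac{\log\vp}{\log(1/\rho)}.\]

\begin{assumption}\label{A1}
We have $\vp\geqslant\log n$ and $L\to\infty$. The twist $\vt_n$ exists and is bounded, and $\limsup\tau_n<\mu$.
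\end{assumption}

This assumption is in force throughout. It covers moderate as well as large deviations; see Section~\ref{EX}.

Fix $M\geqslant\max\{2r,2\e^\mu/r\}$, and let $\cB$ be the class of all subordinators with
\begin{equation}\label{class}
\beta'(\tau)\leqslant\frac{M}{\mu-\tau}\quad\text{for }0\leqslant\tau<\mu,\qquad\qquad \nu({\rm d}x)\geqslant\frac{{\rm d}x}{M}\quad\text{on }(0,1).
\end{equation}
The first condition bounds the tail, and the second rules out degenerate and lattice input. The difficulty of the problem depends on the size of the twist, so we let the unknown process range over
\[\cB_n:=\{B\in\cB:\ \vt_B\text{ exists and }\vt_B\leqslant\vt_n\}.\]

\subsection{Data and staffing rules}
A \emph{record} summarizes a window of length $h=h_n\in[1/L,1]$. A job arriving at relative position $a\in[0,1]$ in the window is counted in category $i\in\{1,\dots,d\}$ with probability $p_i(a)$, independently of all other jobs. The number $d$ and the measurable vector $p=(p_i)$ are known and do not depend on $n$. We require that $\bar p:=\sum_ip_i\leqslant1$ and $\int_0^1\bar p>0$. The record is the vector $X$ of counts. With $(1+z)^X:=\prod_i(1+z_i)^{X_i}$,
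\begin{equation}\label{pgf}
\E(1+z)^X=\exp\Big(\vp h\int_0^1\beta\big(\psi\,p(a)\cdot z\big)\dd a\Big).
\end{equation}
Three cases are of particular interest.
\begin{itemize}
\item[$\circ$] \emph{Interval counts}: $d=1$ and $p\equiv1$.
\item[$\circ$] \emph{Occupancy snapshots}: $h=d=1$ and $p(a)=\bar F(1-a)$, so that $X$ is a copy of $N$.
\item[$\circ$] \emph{Daily tables}: $h=1$, the day is cut into a fixed number of intervals, and jobs are classified by arrival and departure interval. Such a table determines the occupancy at all grid points.
\end{itemize}

We observe $K$ independent records, which amounts to $T:=Kh$ days. A \emph{rule} is a sequence of statistics $\hat s\geqslant0$, which may use every ingredient of the model except $B$. It is \emph{calibrated} if
\[\sup_{B\in\cB_n}\PP_B\big(|\log(\xi_B(\hat s)/\ve)|>\delta\big)\to0\qquad\text{for every }\delta>0,\]
and \emph{safe} if $\inf_{B\in\cB_n}\PP_B(\hat s\geqslant s_B)\to1$. We abbreviate
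\[V:=n(1+\psi),\qquad S_k:=L\,(Lh)^{k-1}.\]
The positive constants $c,C$, and those implied by $\asymp$, may change from line to line. They do not depend on $n$, $k$ or $B$. All estimates are meant for large $n$, and all $o(1)$ terms are uniform over $\cB_n$.

\subsection{Analysis of the ideal capacity}
Write $\gamma_B(\vt)=\vp g(\psi(\e^\vt-1))$ with $g(\tau):=\int_0^1\beta(\tau\bar F(a))\dd a$. By \eqref{class} and Assumption \ref{A1}, the first three derivatives of $g$ lie between two positive constants on $[0,\tau_n]$. Also $\rho\asymp\tau_n\asymp\psi\vt_n$ and $\vt_n(1+\psi)\leqslant C$. The chain rule therefore gives
\begin{equation}\label{der}
\gamma_B''\asymp V,\qquad 0\leqslant\gamma_B'''\leqslant CV(1+\psi)\leqslant CV/\vt_n\qquad\text{on }[0,\vt_n].
\end{equation}
Since $L=\int_0^{\vt_B}y\gamma_B''(y)\dd y$, it follows that, for $B\in\cB_n$,
\begin{equation}\label{size}
\vt_B\asymp\vt_n,\qquad L\asymp V\vt_n^2\asymp\vp\rho\,(\vt_n+\rho),\qquad c\,\vp\rho^2\leqslant L\leqslant C\vp\rho .
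\end{equation}

Put $u_B:=\gamma_B'(\vt_B)$ and $\sigma_B^2:=\gamma_B''(\vt_B)$. We need a version of the asymptotics of \cite{HM} that is uniform in $B$. It follows from a standard Fourier argument; cf.\ \cite{CS}.

\begin{lemma}\label{L1}
For every sequence $B\in\cB_n$ and all real $s=u_B+o(\sqrt V)$,
\[\xi_B(s)\sim\frac{\ve\,\e^{-\vt_B(s-u_B)}}{(1-\e^{-\vt_B})\,\sigma_B\sqrt{2\pi}}.\]
\end{lemma}

\begin{proof}
We drop the index $B$. The right-hand side is log-linear in $s$, so we may take $s$ to be an integer. Fourier inversion and summation of a geometric series give
\[\xi(s)=\frac{\ve\,\e^{-\vt(s-u)}}{2\pi(1-\e^{-\vt})}\int_{-\pi}^{\pi}\e^{\gamma(\vt+it)-\gamma(\vt)-its}\,\frac{1-\e^{-\vt}}{1-\e^{-\vt-it}}\dd t .\]
We must show that $\sigma$ times the integral tends to $\sqrt{2\pi}$. The last fraction has modulus at most $\min\{1,C\vt/|t|\}$.

For $\re\omega\geqslant0$ we have $\re\int_0^1(1-\e^{-\omega x})\dd x\geqslant c\min\{1,\re\omega+|\omega|^2\}$. Indeed, this holds near $0$ by expansion, and elsewhere the left-hand side is continuous, positive, and tends to $1$ as $|\omega|\to\infty$. As $N$ is compound Poisson, $\gamma(\vt)=\sum_{j\geqslant1}\Pi_j(\e^{\vt j}-1)$ with $\Pi_j\geqslant0$. Taking $\omega=\psi\bar F(a)(1-\e^{it})$ and using \eqref{class}, we obtain
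\[\gamma(\vt)-\re\gamma(\vt+it)\geqslant-\re\gamma(it)\geqslant c\min\{\vp,Vt^2\},\qquad|t|\leqslant\pi.\]
After multiplication by $\sigma$, the range $Vt^2\geqslant\vp$ thus contributes at most $C\sqrt L\,\e^{-c\vp}\log(2+\psi)$. This vanishes because $L\leqslant C\vp$ and $\vp\geqslant\log n$.

In the remaining range put $t=x/\sigma$. The integrand is dominated by $\e^{-cx^2}$. It converges to $\e^{-x^2/2}$, because $(s-u)/\sigma\to0$, $\vt\sigma\to\infty$, and $|\gamma'''(\vt+it)|/\sigma^3\leqslant\gamma'''(\vt)/\sigma^3\leqslant C/\sqrt L$.
\end{proof}

Let $v_B:=\vt_B^{-1}\log\big((1-\e^{-\vt_B})\sigma_B\sqrt{2\pi}\big)$, which is $O(\vt_n^{-1}\log L)=o(\sqrt V)$. Lemma \ref{L1} yields
\begin{equation}\label{cap}
s_B=u_B-v_B+o(1/\vt_n),
\end{equation}
and
\begin{equation}\label{loss}
\log(\xi_B(s)/\ve)=-\vt_B(s-s_B)+o(1)\qquad\text{if }\vt_n|s-s_B|=o(\sqrt L).
\end{equation}
As $\xi_B$ is monotone, a rule is calibrated precisely when $\vt_n(\hat s-s_B)\to0$ in probability, uniformly over $\cB_n$. The next lemma reduces this to the estimation of $\gamma_B$.

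\begin{lemma}\label{L2}
Let $B,\tilde B\in\cB_n$ have twists $\vt,\tilde\vt$. Put $\Delta:=\gamma_{\tilde B}-\gamma_B$ and $\eta:=\max_{[0,\vt_n]}|\Delta|$. Then $|\tilde\vt-\vt|\leqslant C\vt_n\sqrt{\eta/L}$, and
\[\frac{\Delta(\tilde\vt)}{\tilde\vt}-o(1)\,\frac{1+\eta}{\vt_n}\leqslant s_{\tilde B}-s_B\leqslant\frac{\Delta(\vt)}{\vt}+o(1)\,\frac{1+\eta}{\vt_n}.\]
\end{lemma}

\begin{proof}
By Taylor's formula and \eqref{der}, $\gamma_B(y)+L-yu_B\geqslant cV(y-\vt)^2$ on $[0,\vt_n]$. Take $y=\tilde\vt$, and then exchange the roles of the two models. This shows that both
\[\tilde\vt(u_{\tilde B}-u_B)-\Delta(\tilde\vt)\qquad\text{and}\qquad\Delta(\vt)-\vt(u_{\tilde B}-u_B)\]
are at least $cV(\tilde\vt-\vt)^2$. Hence $\Delta(\tilde\vt)/\tilde\vt\leqslant u_{\tilde B}-u_B\leqslant\Delta(\vt)/\vt$. Dividing the two expressions by $\tilde\vt$ and $\vt$ and adding them proves the first claim.

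For $0<\kappa\leqslant\vt_n/4$, a one-sided second difference gives $|\Delta''|\leqslant4\eta/\kappa^2+C\kappa V/\vt_n$ on $[0,\vt_n]$. If $\eta\leqslant L$, we take $\kappa=\vt_n(\eta/L)^{1/3}/4$. Together with \eqref{der} and the first claim, this gives
\[|\sigma_{\tilde B}/\sigma_B-1|+|\tilde\vt/\vt-1|\leqslant C(\eta/L)^{1/3}.\]
For $\eta>L$ this bound is immediate from \eqref{der} and \eqref{size}. Consequently
\[\vt_n|v_{\tilde B}-v_B|\leqslant C(\eta/L)^{1/3}\log L\leqslant C(1+\eta)L^{-1/3}\log L,\]
and \eqref{cap} completes the proof.
\end{proof}

\section{Bounds on the staffing error}\label{BND}
The two bounds of this section compare the same two quantities.
\begin{itemize}
\item[$\circ$] In the variable $w=\tau/(2\mu-\tau)$, the $k$-th Taylor term of $\beta$ can change the logarithm of the overflow probability by roughly $\vp\rho^k$.
\item[$\circ$] The data determine this change up to an error of roughly $\sqrt{S_k/T}$.
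\end{itemize}

\subsection{Upper bound}
Let $Y_1,\dots,Y_K$ be the total counts of the records. For complex $z$, put
\[G_B(z):=\E_B(1+z)^{Y_1},\qquad\hat G(z):=\frac1K\sum_{i=1}^K(1+z)^{Y_i}.\]
Let $R:=c_0\vt_n/\sqrt{Lh}$, where the constant $c_0$ is so small that $R\leqslant1$ and $3\psi R\leqslant\mu/2$. Define
\[D(B):=\sup_{|z|\leqslant R/2}\big|\hat G(z)/G_B(z)-1\big|.\]
Choose $\hat B\in\cB_n$ with $D(\hat B)\leqslant\inf_{\cB_n}D+K^{-1/2}$, and set $\hat s:=s_{\hat B}$. The choice can be made measurably, because the functions $1/G_B$ form a separable set in the supremum norm on the disc.

\begin{proposition}\label{P1}
Let $k=k_n\geqslant1$ be integers, and let $\lambda=\lambda_n\to\infty$ with $\lambda^2=o(T)$. For every $B\in\cB_n$, with $\PP_B$-probability at least $1-C/\lambda^2$,
\begin{equation}\label{upper}
\vt_n|\hat s-s_B|\leqslant\lambda\,C^k\sqrt{S_k/T}+Ck\,\vp\rho^{k+1}+o(1).
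\end{equation}
\end{proposition}

Note that the rule itself depends on neither $k$ nor $\lambda$.

\begin{proof}
\emph{Step 1: estimation near the origin.} For $|\tau|\leqslant\mu/2$ we have $\beta(\tau)=\beta'(0)\tau+O(|\tau|^2)$, uniformly over $\cB$. By \eqref{pgf}, for $|z|\leqslant R$,
\[\frac{\E_B|(1+z)^{Y_1}|^2}{|G_B(z)|^2}=\frac{G_B(2\re z+|z|^2)}{|G_B(z)|^2}\leqslant\exp(CVhR^2)\leqslant C,\]
since the terms linear in $z$ cancel. Thus $\E_B|\hat G/G_B-1|^2\leqslant C/K$ on $|z|=R$, and Cauchy's formula gives $\E_BD(B)^2\leqslant C/K$. So with probability at least $1-C/\lambda^2$, both $D(B)$ and $D(\hat B)$ are at most $2\lambda/\sqrt K=o(1)$. We work on this event. There,
\[|\log(G_{\hat B}(z)/G_B(z))|\leqslant C\lambda/\sqrt K,\qquad|z|\leqslant R/2.\]

Let $\hat\beta$ be the exponent of $\hat B$, and write $\hat\beta(\tau)-\beta(\tau)=\sum_{j\geqslant1}b_j\tau^j$. The $j$-th Taylor coefficient of the logarithm above is $\vp h\,b_j\psi^j\int_0^1\bar p^{\,j}$, and $\int_0^1\bar p^{\,j}\geqslant c^j$ by Jensen's inequality. As $\tau_n/(\psi R)\leqslant C\sqrt{Lh}$, Cauchy's estimates give
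\begin{equation}\label{coef}
\vp|b_j|\tau_n^j\leqslant\lambda\,C^j\,\frac{(Lh)^{j/2}}{h\sqrt K}=\lambda\,C^j\sqrt{S_j/T}.
\end{equation}

\emph{Step 2: extrapolation.} The map $\tau(w):=2\mu w/(1+w)$ sends the unit disc onto $\{\re\tau<\mu\}$, and $[0,\rho]$ onto $[0,\tau_n]$. Write $(\hat\beta-\beta)(\tau(w))=\sum_{j\geqslant1}a_jw^j$. Then
\[a_j=\sum_{i=1}^j(-1)^{j-i}\binom{j-1}{i-1}(2\mu)^ib_i .\]
Since $2\mu\rho\leqslant2\tau_n$ and $S_i$ is nondecreasing in $i$, \eqref{coef} yields $\vp|a_j|\rho^j\leqslant\lambda C^j\sqrt{S_j/T}$.

For large $j$ we use \eqref{class} instead, in the form $|\beta'(\tau)|\leqslant M/(\mu-\max\{\re\tau,0\})$. We have
\[\mu-\re\tau(w)=\mu\,\frac{1-|w|^2}{|1+w|^2},\qquad|\tau'(w)|=\frac{2\mu}{|1+w|^2}.\]
Hence the derivative of $\beta(\tau(w))$ has modulus at most $2M/(1-|w|)^2$, and the same holds for $\hat\beta$. Cauchy's estimate on $|w|=j/(j+1)$ gives $|a_j|\leqslant Cj$.

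Use the first bound for $j\leqslant k$ and the second for $j>k$. As $\limsup\rho<1$,
\[\max_{[0,\vt_n]}|\gamma_{\hat B}-\gamma_B|\leqslant\vp\sum_{j\geqslant1}|a_j|\rho^j\leqslant\lambda\,C^k\sqrt{S_k/T}+Ck\,\vp\rho^{k+1}.\]
Lemma \ref{L2} now gives \eqref{upper}.
\end{proof}

\subsection{Lower bound}
Put $\omega_k:=\frac r{6k}\int_0^1\bar F(a)^{2k}\dd a$. Since $\bar F(0+)=1$, we have $\omega_k\geqslant c^k$, and $\omega_k=\e^{o(k)}$ as $k\to\infty$. Fix any $\delta_0\in(0,\frac12]$.

\begin{proposition}\label{P2}
Let the integers $k=k_n\geqslant1$ and the numbers $\eta=\eta_n>0$ satisfy
\begin{equation}\label{cond}
k=o(\vp h),\qquad k^2\eta\leqslant L,\qquad\eta\leqslant\delta_0\,\omega_k\,\vp\rho^k.
\end{equation}
Then there is a driftless $B^1\in\cB_n$, with L\'evy density between $(1-\delta_0)\nu_0$ and $(1+\delta_0)\nu_0$, such that
\begin{equation}\label{lower}
\vt_n(s_{B^1}-s_{B^0})\geqslant c\,\eta-o(1),\qquad{\rm TV}^2\leqslant(Ck)^{3k}\,\eta^2\,T/S_k.
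\end{equation}
Here ${\rm TV}$ is the total variation distance between the laws of the data under $B^0$ and $B^1$.
\end{proposition}

\begin{proof}
\emph{Step 1: the perturbation.} The Laguerre polynomials satisfy $|{\mathcal L}_k(y)|\leqslant\e^{y/2}$ for $y\geqslant0$ \cite[\S7.21]{Sz}. Their three-term recurrence then gives $y|{\mathcal L}_k(y)|\leqslant(4k+2)\e^{y/2}$. For $0\leqslant t\leqslant\delta_0$ let
\[\nu_t(x):=\nu_0(x)+t\,\frac{r\mu}{3k}(-1)^k\e^{-2\mu x}{\mathcal L}_k(2\mu x).\]
Then $|\nu_t-\nu_0|\leqslant t\nu_0$, so the driftless subordinator with density $\nu_t$ lies in $\cB$. The Laplace transform $\int_0^\infty\e^{-sy}{\mathcal L}_k(y)\dd y=(s-1)^k/s^{k+1}$ shows that its exponent is $\beta_t=\beta_0+tQ$, where
\begin{equation}\label{Q}
Q(\tau):=\frac{r\mu}{3k}\,\frac{\tau^k}{(2\mu-\tau)^{k+1}}=\tau^k\int_0^\infty\e^{\tau x}f_k(x)\dd x,\qquad f_k(x):=\frac{r\mu}{3k}\,\frac{x^k\e^{-2\mu x}}{k!}.
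\end{equation}
In particular, the first $k-1$ cumulants do not depend on $t$.

\emph{Step 2: the capacities differ.} The perturbation adds
\[\Delta_t(\vt):=t\vp\int_0^1Q\big(\psi(\e^\vt-1)\bar F(a)\big)\dd a\]
to $\gamma_{B^0}$. For $y\in[0,1]$ we have $y\tau_n/(2\mu-y\tau_n)\geqslant y\rho/(2-y)\geqslant y^2\rho$, so $\Delta_t(\vt_n)\geqslant t\omega_k\vp\rho^k$. By \eqref{cond} there is therefore a
\begin{equation}\label{t1}
t_1\leqslant\eta/(\omega_k\vp\rho^k)\leqslant\delta_0
\end{equation}
with $\Delta_{t_1}(\vt_n)=\eta$. Let $B^1$ be the corresponding process, and put $\Delta:=\Delta_{t_1}$.

The function $\Delta$ is increasing and convex, with $\Delta(0)=0$. Thus $\vt\Delta'\geqslant\Delta$, which shows that $B^1\in\cB_n$. Next, $\tau Q'(\tau)\leqslant3kQ(\tau)$ on $[0,\mu]$, and hence $\vt\Delta'\leqslant Ck\Delta$ on $[0,\vt_n]$. By \eqref{size} and the first part of Lemma \ref{L2},
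\[\Delta(\vt_{B^1})\geqslant\eta\,(\vt_{B^1}/\vt_n)^{Ck}\geqslant\eta\exp\big(-Ck\sqrt{\eta/L}\big)\geqslant c\,\eta.\]
The second part of Lemma \ref{L2} gives the first inequality in \eqref{lower}.

\emph{Step 3: a smoothing component.} Let $W\subset{\mathbb R}^d$ be the span of the essential range of $p$. Choose a basis $(e_l)$ of $W$ from that range, and put $E_l:=\{a:p(a)\in W,\ |p(a)-e_l|\leqslant\kappa\}$. These sets have positive measure. We fix $\kappa>0$ so small that they are disjoint, and that any vectors of $W$ within distance $\kappa$ of the $e_l$ form a basis with uniformly bounded coordinate functionals.

Fix $t\leqslant t_1$. The positions and sizes $(a,x)$ of the jumps of the subordinator in a window form a Poisson process with intensity $\vp h\,\nu_t(x)$. Split it into independent parts $\cP'$ and $\cP''$. The first has intensity $\vp h\,\nu_0(x)/4$ for $a\in\bigcup_lE_l$. The second has the remaining intensity $\vp h\,\nu''(a,x)$, where $\nu''\geqslant\nu_0/4$. The record splits accordingly into independent parts, $X=X'+X''$.

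Let $\Gamma_l$ be the sum of the jumps of $\cP'$ in $E_l$, and let $\pi_l:=\Gamma_l^{-1}\sum x\,p(a)$, summed over the same jumps. Then $\Gamma_l$ is Gamma distributed with shape $\alpha_l:=\vp h\,r|E_l|/4$ and rate $\mu$. It is independent of $\pi_l$, because the total mass of a Gamma random measure is independent of the normalized measure \cite[Ch.\ 9]{Ki}. We may therefore generate $X'$ from independent negative binomial counts $J_l$, independent of the $\pi_l$, such that
\[\E(1+y)^{J_l}=(1-by)^{-\alpha_l},\quad b:=\psi/\mu,\qquad\E\big[(1+z)^{X'}\,\big|\,J,\pi\big]=\prod_l(1+\pi_l\cdot z)^{J_l}.\]
Here $\alpha_lb(1+b)\geqslant cVh$, and $\alpha_l\geqslant2k+1$ by \eqref{cond}. For $0\leqslant j\leqslant k$, Lemma \ref{L3} in the appendix provides functions $U_{l,j}$ of $J_l$ with
\[\E\big[U_{l,j}(1+y)^{J_l}\big]=y^j\,\E(1+y)^{J_l},\qquad\E U_{l,j}^2\leqslant\big(Ck^3/(Vh)\big)^j.\]

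Each $\pi_l$ lies in $W$, within distance $\kappa$ of $e_l$. So for almost every $a$ we can write $p(a)=\sum_l\theta_l(a)\pi_l$, with $\sum_l|\theta_l(a)|\leqslant C$. Define
\[U(a):=\sum_{j_1+j_2+\dots=k}k!\,\prod_l\frac{\theta_l(a)^{j_l}\,U_{l,j_l}}{j_l!}.\]
Conditioning on $\pi$, the multinomial theorem and Minkowski's inequality give, for $z\in[-1,0]^d$,
\begin{equation}\label{U}
\E\big[U(a)(1+z)^{X'}\big]=(p(a)\cdot z)^k\,\E(1+z)^{X'},\qquad\E U(a)^2\leqslant\big(Ck^3/(Vh)\big)^k.
\end{equation}

\emph{Step 4: the Fisher information.} Put
\[Z:=\psi^k\sum_{(a,x)\in\cP''}U(a)\,\frac{f_k(x)}{\nu''(a,x)}.\]
Both $\int f_k$ and $\int f_k^2/\nu_0$ are at most $C^k$, and $\vp h\geqslant1$. The formula for the second moment of a Poisson sum, applied conditionally on $U(\cdot)$, therefore gives
\begin{equation}\label{Z}
\E Z^2\leqslant(Ck)^{3k}(\vp h)^2\Big(\frac{\psi^2}{Vh}\Big)^k\leqslant(Ck)^{3k}(\vp h)^2\Big(\frac{\rho^2}{Lh}\Big)^k,
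\end{equation}
where the last step uses \eqref{size}.

Given $\cP''$, the mean of $(1+z)^{X''}$ is $\prod_{(a,x)\in\cP''}\e^{\psi x\,p(a)\cdot z}$. The Mecke formula \cite[Thm.\ 4.1]{LP} states that $\E\sum_{y\in\cP}f(y,\cP)=\int\E f(y,\cP\cup\{y\})\,\Lambda({\rm d}y)$ for a Poisson process $\cP$ with diffuse intensity $\Lambda$. Together with \eqref{U}, \eqref{Q} and \eqref{pgf}, it yields
\[\E\big[Z(1+z)^X\big]=\E(1+z)^X\cdot\vp h\int_0^1Q\big(\psi\,p(a)\cdot z\big)\dd a=\frac{\partial}{\partial t}\,\E(1+z)^X.\]
Let $q_t$ be the mass function of $X$; its support does not depend on $t$. Comparing coefficients shows that $\partial_tq_t(x)=\E[Z;X=x]$. Hence the Fisher information $\sum_x(\partial_tq_t(x))^2/q_t(x)$ is at most $\E Z^2$.

Integrating over $t$ gives $\|\sqrt{q_{t_1}}-\sqrt{q_0}\|_2^2\leqslant t_1^2\sup_t\E Z^2$. The squared Hellinger distance is subadditive over independent records and dominates ${\rm TV}^2$. By \eqref{t1}, \eqref{Z} and $\omega_k\geqslant c^k$,
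\[{\rm TV}^2\leqslant\frac Th\,(Ck)^{3k}\,\frac{\eta^2h^2}{(Lh)^k}=(Ck)^{3k}\,\eta^2\,\frac T{S_k}.\qedhere\]
\end{proof}

\section{Polynomial regime}\label{PR}
We start with the case in which finitely many cumulants matter.

\begin{assumption}\label{A2}
For some integer $m\geqslant1$, $\liminf\vp\rho^m>0$ and $\vp\rho^{m+1}\to0$.
\end{assumption}

We apply both propositions with $k=m$.
\begin{itemize}
\item[$\circ$] Suppose that $T/S_m\to\infty$, and take $\lambda=(T/S_m)^{1/4}$. The right-hand side of \eqref{upper} then vanishes, so the rule is calibrated.
\item[$\circ$] Suppose that $T/S_m$ is bounded along a subsequence. Assumption \ref{A2} forces $\rho\to0$, so $\vp h\geqslant\vp/L\geqslant c/\rho\to\infty$. Along the subsequence, a small enough constant $\eta$ therefore satisfies \eqref{cond} and gives ${\rm TV}\leqslant\frac12$, while $\vt_n(s_{B^1}-s_{B^0})$ stays away from $0$. A calibrated rule would distinguish $B^0$ from $B^1$ with vanishing error probabilities, which is impossible.
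\end{itemize}
This proves our first result.

\begin{theorem}\label{T1}
Under Assumptions \ref{A1} and \ref{A2}, with $1/L\leqslant h\leqslant1$, a calibrated rule exists if and only if
\[\frac{T}{L\,(Lh)^{m-1}}\to\infty.\]
\end{theorem}

The condition does not involve $p$. In particular, a complete daily table on a fixed grid requires the same order of $T$ as one snapshot per day. Letting the counting interval shrink does change the order, from $L^m$ at $h=1$ to $L$ at $h=1/L$.

\begin{remark}\label{R1}
A resolution finer than $1/L$ cannot lower the order further: $T/L\to\infty$ is necessary even if all arrival epochs are recorded. To see this, add $t\,r\mu\e^{-2\mu x}$ to $\nu_0$, with $t=\eta/(\vp\rho)\to0$ for a constant $\eta$. The argument of Step 2 above, with $k=1$, shows that the new process lies in $\cB_n$ and that $\vt_ns_B$ increases by at least $c\eta-o(1)$.

Under $B^0$, batches of $j$ jobs arrive at rate $\vp r\,j^{-1}(\psi/(\mu+\psi))^j$. The perturbation changes this rate by at most $t\vp r\mu\,\psi^j/(\mu+\psi)^{j+1}$. The squared Hellinger distance between the two Poisson processes of batches is at most $T$ times the sum over $j$ of the squared change divided by the rate. This is at most $Tt^2\vp r\psi/(\mu+\psi)\asymp\eta^2T/L$, and the claim follows as before.\hfill$\Diamond$
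\end{remark}

\section{Quasi-polynomial regime}\label{QR}
We now let the number of relevant cumulants grow.

\begin{assumption}\label{A3}
We have $m_n\to\infty$, and $Lh\geqslant\vp^{\kappa}$ for some constant $\kappa>0$.
\end{assumption}

For $h=1$ the second condition follows from the first, since $L\geqslant c\,\vp^{1-2/m_n}$ by \eqref{size}.

Put $\ell:=\log(Lh)$. Then $\ell\asymp\log\vp$, and $m_n=O(\log\vp)$. Consider any integers $k\to\infty$ with $k=O(\log\vp)$. They satisfy $k=o(\vp h)$, as well as
\[\log S_k\sim k\ell,\qquad k\log(Ck)+\log\vp=o(k\ell).\]
This has two consequences.
\begin{itemize}
\item[(a)] If $\liminf(\log T)/(k\ell)>1$, then $\lambda=\vp$ is admissible in Proposition \ref{P1}, and the first term of \eqref{upper} vanishes.
\item[(b)] If $\limsup(\log T)/(k\ell)<1$, and $\eta\leqslant\vp$ satisfies \eqref{cond}, then ${\rm TV}\to0$ in Proposition \ref{P2}.
\end{itemize}

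\subsection{The threshold}
Fix $\delta\in(0,1)$, and recall that $\vp\rho^{m_n}=1$.
\begin{itemize}
\item[$\circ$] Suppose that $\log T\geqslant(1+\delta)m_n\ell$, and take $k=\lceil(1+\delta/2)m_n\rceil$. Then (a) applies, and $k\vp\rho^{k+1}\leqslant k\vp^{-\delta/2}\to0$. The rule is therefore calibrated.
\item[$\circ$] Suppose that $\log T\leqslant(1-\delta)m_n\ell$. Take $k=\lfloor(1-\delta/2)m_n\rfloor$ and $\eta=\vp^{2\delta'}$, where $\delta':=\min\{\delta,\kappa\}/8$. Since $\omega_k\vp\rho^k\geqslant\vp^{\delta/2-o(1)}$ and $L\geqslant\vp^\kappa$, condition \eqref{cond} holds, and (b) applies. Under one of $B^0$ and $B^1$, any rule thus has $\vt_n|\hat s-s_B|\geqslant c\eta$ with probability at least $\frac12-o(1)$. As $\eta=o(\sqrt L)$, \eqref{loss} and monotonicity turn this into a lower bound of order $\eta$ on $|\log(\xi_B(\hat s)/\ve)|$.
\end{itemize}
We have established the main result of the paper.

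\begin{theorem}\label{T2}
Let Assumptions \ref{A1} and \ref{A3} hold, fix $\delta\in(0,1)$, and put
\[H_n:=\frac{\log\vp\;\log(Lh)}{\log\big((2\mu-\tau_n)/\tau_n\big)}.\]
If $\log T\geqslant(1+\delta)H_n$, then a calibrated rule exists. If $\log T\leqslant(1-\delta)H_n$, then there is a $\delta'>0$ such that every rule satisfies
\[\liminf_{n\to\infty}\ \sup_{B\in\cB_n}\PP_B\big(|\log(\xi_B(\hat s)/\ve)|\geqslant\vp^{\delta'}\big)\geqslant\tfrac12.\]
\end{theorem}

For daily records we have $\log L\sim\log\vp$, so the threshold reads
\[\log T\sim\frac{(\log\log(1/\ve))^2}{\log(1/\rho)}.\]
At this sample size $T\ve\to0$. The overflow probability is thus set with vanishing relative error although, with high probability, no overflow occurs in the data.

\subsection{The cost of insufficient data}
Assume in addition that $\liminf\rho>0$. Then $L\asymp\vp$, $\vp/\vt_n\asymp n$ and $s_{B^0}\asymp n$. Put $x_n:=(\log T)/\ell$. Whenever ${\rm TV}\to0$, a safe rule must have $\hat s\geqslant s_{B^1}$ with probability tending to $1$ under $B^0$ as well.
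\begin{itemize}
\item[$\circ$] Suppose that $x_n$ is bounded above. Take a fixed $k\geqslant\max\{1,\sup x_n\}+3/\kappa$, and $\eta=c_1\vp$ with $c_1$ small enough for \eqref{cond}. Then $S_k\geqslant(Lh)^k\geqslant\vp^3T$, so ${\rm TV}\to0$. By \eqref{lower}, $s_{B^1}-s_{B^0}$ is at least of order $n$.
\item[$\circ$] Suppose that $x_n\to\infty$ and $\limsup x_n/m_n<1$. Let $\delta\in(0,1)$ be so small that eventually $(1+\delta)x_n\leqslant m_n$. With $k=\lfloor(1-\delta/2)x_n\rfloor$, (a) and \eqref{upper} give $|\hat s-s_B|=o(n\rho^{(1-\delta)x_n})$ with probability tending to $1$, uniformly over $\cB_n$. Adding $\frac12n\rho^{(1-\delta)x_n}$ to $\hat s$ makes the rule safe.
\item[$\circ$] In the same situation, take $k=\lceil(1+\delta/2)x_n\rceil$ and $\eta=\vp\rho^{(1+3\delta/4)x_n}$. Then $\eta\to\infty$, and \eqref{cond} holds because $\omega_k=\e^{o(k)}$. Hence (b) applies, and $s_{B^1}-s_{B^0}\geqslant c\eta/\vt_n\geqslant n\rho^{(1+\delta)x_n}$.
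\end{itemize}
The last two conclusions only weaken as $\delta$ grows, so we obtain the following.

\begin{theorem}\label{T3}
Let Assumptions \ref{A1} and \ref{A3} hold, with $\liminf\rho>0$, and put $x_n=\log T/\log(Lh)$.
\begin{itemize}
\item[(i)] If $T$ grows at most polynomially in $\vp$, then there is a $c_2>0$ such that every safe rule satisfies $\PP_{B^0}(\hat s\geqslant s_{B^0}+c_2n)\to1$.
\item[(ii)] Let $x_n\to\infty$ with $\limsup x_n/m_n<1$, and fix $\delta\in(0,1)$. Then some safe rule satisfies
\[\inf_{B\in\cB_n}\PP_B\big(\hat s\leqslant s_B+n\rho^{(1-\delta)x_n}\big)\to1,\]
whereas every safe rule satisfies $\PP_{B^0}\big(\hat s\geqslant s_{B^0}+n\rho^{(1+\delta)x_n}\big)\to1$.
\end{itemize}
\end{theorem}

On the logarithmic scale of part (ii), multiplying the amount of data by $Lh$ reduces the excess capacity only by the factor $\rho$. A safe rule incurs this excess even when the input really is the Gamma process.

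\section{Examples}\label{EX}
We take daily records ($h=1$) and $\vp=n^f$ with $f>0$.

\subsection{Large deviations}
As in \cite{HM}, fix $u>\E_{B^0}N/n$. We choose $L$ so that $u_{B^0}=un$. Then $s_{B^0}\sim un$, and $\vt_n$ is the twist of \cite{HM}. With $g$ as in Section \ref{NPS}, taken for $B^0$, it solves $\e^\vt g'(\psi(\e^\vt-1))=u$.
\begin{itemize}
\item[$\circ$] \emph{Fast regime, $f>1$.} Here $\vt_n$ has a positive limit, $L\asymp n$ and $\rho\asymp\psi$. Assumption \ref{A2} holds with $m=\lfloor f/(f-1)\rfloor$, which is the integer $m_+$ of \cite{HM}. Calibration is possible if and only if $T/n^{m_+}\to\infty$. The cases $f=\frac52$ and $f=\frac53$ studied there require $T\gg n$ and $T\gg n^2$.
\item[$\circ$] \emph{Balanced regime, $f=1$.} Suppose that $(1+\tau)g'(\tau)=u$ has a root $\tau\in(0,\mu)$. Then $\tau_n=\tau$, and the threshold is $\log T\sim(\log n)^2/\log((2\mu-\tau)/\tau)$.
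\item[$\circ$] \emph{Slow regime, $f<1$.} Suppose that $g'(\tau)=u$ has a root $\tau\in(0,\mu)$. Then $\tau_n\to\tau$, and the threshold is $\log T\sim(f\log n)^2/\log((2\mu-\tau)/\tau)$. This includes $f<\frac12$, where the exponent in \cite{HM} has a single term.
\end{itemize}
Table \ref{Tab} evaluates the constants, using the twists reported in \cite[Table 1]{HM}. Power-law service times gave the smallest overflow probabilities there. They also have the largest constants here, because their twist lies closest to the singularity $\mu$.

\begin{table}[h]
\begin{tabular}{l|cc|cc}
&\multicolumn{2}{c|}{Balanced}&\multicolumn{2}{c}{Slow}\\
&$\tau$&$1/\log(1/\rho)$&$\tau$&$1/\log(1/\rho)$\\\hline
Deterministic&0.333&0.62&0.500&0.91\\
Exponential&0.540&1.0&0.832&2.9\\
Power-law&0.735&1.8&0.961&13\\\hline
\end{tabular}
\vspace{2mm}
\caption{\label{Tab}Limiting coefficient of $(\log\vp)^2$ in the threshold for $\log T$, for $r=\mu=u=1$ and mean service time $\frac12$.}
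\end{table}

\subsection{Moderate deviations}
Let $f\leqslant1$ and $L=\vp^y$ with $0<y<1$. Then $\rho\asymp\vp^{-(1-y)/2}$, and Thm.\ \ref{T1} applies with $m=\lfloor2/(1-y)\rfloor$. For $y<\frac13$ only the mean and the variance matter, and the requirement is $T\gg L^2$. It becomes $T\gg L^3$ at $y=\frac13$, $T\gg L^4$ at $y=\frac12$, and so on. If instead the arrivals are counted in intervals of length $1/L$, then $T\gg L$ suffices for every $y<1$. By Remark \ref{R1} this cannot be improved.

\appendix
\section{Auxiliary computations for the negative binomial distribution}

\begin{lemma}\label{L3}
Let $\E(1+y)^J=(1-by)^{-\alpha}$ with $b>0$, and let $j\geqslant0$ be an integer with $\alpha\geqslant2j+1$. There is a function $U_j$ of $J$ such that, for $y\in[-1,0]$,
\[\E\big[U_j(1+y)^J\big]=y^j(1-by)^{-\alpha},\qquad\E U_j^2\leqslant\Big(\frac{27j^3}{\alpha\,b(1+b)}\Big)^j.\]
\end{lemma}

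\begin{proof}
Take $U_0=1$, and let $j\geqslant1$. Write $(\alpha)_i$ for the rising factorial. The mass function of $J$ is $(\alpha)_x\,b^x/(x!\,(1+b)^{\alpha+x})$. For small $s$, let $\Lambda_s(J)$ be the likelihood ratio of parameter $b+s$ with respect to $b$. With $\zeta:=y/(1-by)$, direct summation gives
\[\E\big[\Lambda_s(1+y)^J\big]=(1-by)^{-\alpha}(1-s\zeta)^{-\alpha},\qquad\E[\Lambda_s\Lambda_{s'}]=\Big(1-\frac{ss'}{b(1+b)}\Big)^{-\alpha}.\]
Expand $\Lambda_s=\sum_i(\alpha)_i\,s^i{\mathcal M}_i/i!$, which defines the Meixner polynomials ${\mathcal M}_i$. Comparing coefficients shows that they are orthogonal, with
\[\E\big[{\mathcal M}_i(1+y)^J\big]=\zeta^i(1-by)^{-\alpha},\qquad\E{\mathcal M}_i^2=\frac{i!}{(\alpha)_i\,(b(1+b))^i}.\]
Now $y^j=\zeta^j(1+b\zeta)^{-j}$ and $|b\zeta|<1$. So
\[U_j:=\sum_{i\geqslant0}\binom{j+i-1}{i}(-b)^i{\mathcal M}_{j+i}\]
has the required transform, provided the series converges in mean square. By orthogonality and $b\leqslant1+b$, its squared norm is at most
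\[\frac{j!}{(\alpha\,b(1+b))^j}\sum_{i\geqslant0}\binom{j+i-1}{i}^2\frac{(j+1)_i}{(\alpha+j)_i}.\]
The binomial coefficient is at most $(i+1)^{j-1}$, and
\[\frac{(j+1)_i}{(\alpha+j)_i}\leqslant\frac{(j+1)_i}{(3j+1)_i}=\frac{(j+1)_{2j}}{(j+1+i)_{2j}}\leqslant\Big(\frac{3j}{i+1}\Big)^{2j}.\]
The sum is therefore at most $2(3j)^{2j}$. Since $2\,j!\leqslant(3j)^j$, the claim follows.
\end{proof}

\end{document}
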